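# Distributed Energy Management for Planar Networks of Microgrids with Exact Feasibility and Near-Optimal Tracking Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies the online scheduling of $M$ networked microgrids whose convex costs are revealed after each decision. For the online alternating direction method of multipliers (ADMM), Ma, Wang, Gupta and Chen bounded the tracking regret and the constraint violation over $T$ slots by $O(\sqrt T(1+L))$, where $L$ is the path length of the optimal schedules. We give a different algorithm, which uses one exchange between neighbors per slot and satisfies every constraint in every slot. We assume fixed convex local constraints, bounded decisions and subgradients, a known nominal schedule with a safety margin, and no limit on message length. For fixed degree and margin, the tracking regret per microgrid on every planar network is $O(\sqrt{T(1+L_{\max})})$ times a polylogarithm of $M$ and $T$. Here $L_{\max}\le L$ is the largest path length of a single microgrid, and it need not be known. On radial networks the extra factor is $O(\sqrt{\log(MT)})$. For general convex costs the rate is optimal up to these factors. The proof rests on a separator lemma for planar graphs.

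**Index Terms**—Networked microgrids, distributed optimization, online learning, tracking regret, hard constraints, planar graphs.

## NOMENCLATURE

*Numbers and sets*

| Symbol | Description |
|---|---|
| $M$, $T$ | Numbers of microgrids and time slots |
| $\mathcal G$, $d(i,j)$ | Network graph and its hop distance |
| $N_i$, $N(S)$ | Microgrid $i$, or the set $S$, together with its neighbors |
| $\mathcal O_i$, $\mathcal O$ | Local and global feasible sets |

*Parameters*

| Symbol | Description |
|---|---|
| $\Delta$ | Largest size of a set $N_i$ |
| $D$, $G$ | Bounds on local decisions and subgradients |
| $\delta$, $\kappa$ | Safety margin and the ratio $D/\delta$ |

*Uncertain quantities*

| Symbol | Description |
|---|---|
| $w_i(t)$, $f_i^t$ | Photovoltaic (PV) output and cost of microgrid $i$ |

*Decision variables*

| Symbol | Description |
|---|---|
| $y_j$, $z_j$ | Tentative and dispatched decisions of microgrid $j$ |

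## I. INTRODUCTION

Microgrids on a common distribution network must commit to schedules before their renewable output is known. The power flow equations couple these schedules, while each microgrid observes only its own costs. Online optimization suits this situation because it needs no forecast.

Ma, Wang, Gupta and Chen [1] applied the online ADMM of Wang and Banerjee [2] to this problem. Their main result, Theorem 3.2, compares the iterates with the optimal schedules $z^{*t}$ of the individual slots. It bounds both the tracking regret and the constraint violation by $O(\sqrt T(1+L))$, where $L=\sum_t\|z^{*,t+1}-z^{*t}\|$. The bound is sublinear only when $L=o(\sqrt T)$. Moreover, neighboring microgrids may disagree about the flow on their common line, so an iterate need not be a schedule that can be dispatched.

Both difficulties disappear if all data are relayed to one operator. The relay delay, however, multiplies the usual regret bound by the square root of the network diameter, and the diameter can be of order $M$. The question is whether exact feasibility and the centralized regret rate can be combined without a polynomial loss in the network size.

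In this paper, we show that they can on planar networks of bounded degree, provided that a nominal schedule with a fixed safety margin is known and message length is unrestricted. The contribution has two parts.

1. We give an always feasible algorithm whose regret on such networks is $O(M\sqrt{T(1+L_{\max})})$ up to logarithmic factors. No assumption is made on the diameter, the spectral gap, or the growth of neighborhoods.
2. We prove the structural fact behind this bound. Every planar graph can be cut into pieces of polylogarithmic diameter, measured in the original graph, by a vertex set that has only polylogarithmically many vertices in any ball of logarithmic radius.

The closest earlier results are as follows. For a single learner, Zhang, Lu and Zhou [4] improved the $O(\sqrt T(1+L))$ bound of Zinkevich [3] to the optimal $O(\sqrt{T(1+L)})$. The same rate holds with switching costs [5], and with long-term constraints at $O(\sqrt T)$ violation [6]. Hutchinson and Alizadeh [7] obtain feasibility in every round with $O(\sqrt T)$ static regret. These methods are centralized. The distributed methods for coupled constraints in [8], [9] allow time-varying constraints but incur violations. The regret bounds of [9], and those of [10] for consensus problems, grow polynomially with the inverse spectral gap. Liu et al. [11] achieve violation-free distributed optimization of a fixed objective. Lin et al. [12] exploit locality in networks to obtain competitive ratios for smooth, strongly convex costs with predictions. To our knowledge, no published result gives the guarantee in item 1.

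Several ingredients are borrowed. The local learner is from [5], and the distance penalty follows Cutkosky and Orabona [13]. Scaling toward an interior point is used, with one global factor, by Mhammedi [14]; here the factor varies across the network. Low-diameter decompositions of graphs with an excluded minor are studied in [15], [16], but we also need the removed set to be sparse in every ball. Our construction uses the random shifts of Miller, Peng and Xu [17] and a heavy–light count in the style of [18].

Section II formulates the problem. Section III gives the algorithm and the main theorem, Section IV examines its sharpness, and Section V concludes. The longer proofs are in the appendices.

## II. PROBLEM FORMULATION

The microgrids are the $M\ge2$ vertices of a connected graph $\mathcal G$, whose edges are power lines with an arbitrary orientation. As in [1], the flows obey the linearized DistFlow equations

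$$
\sum_{k\to i}P_{ki}-\sum_{i\to j}P_{ij}=p_i^l-p_i^g-p_i^n,\qquad
\sum_{k\to i}Q_{ki}-\sum_{i\to j}Q_{ij}=q_i^l-q_i^g, \tag{1}
$$

$$
V_j=V_i-(r_{ij}P_{ij}+x_{ij}Q_{ij})/V_0 . \tag{2}
$$

The superscripts $l$ and $g$ denote load and generation, and $p_i^n$ is the sum of traded power and PV output. These powers, the voltages and the real flows lie in fixed intervals. The cost of microgrid $i$ is a convex quadratic in $p_i^g$ plus a convex piecewise linear function of $p_i^n-w_i(t)$.

We treat a more general problem. Microgrid $j$ controls a block $z_j$ in a Euclidean space, and $z_{N_i}$ collects the blocks indexed by $N_i$. The problem in slot $t$ is

$$
\text{minimize }\ f^t(z)=\sum_i f_i^t(z_{N_i})\quad\text{over}\quad
\mathcal O=\{z:\ z_{N_i}\in\mathcal O_i\ \text{for all } i\}, \tag{3}
$$

where each $f_i^t$ is convex and each $\mathcal O_i$ is closed and convex.

In slot $t$, the schedule $z^t$ is dispatched first. Microgrid $i$ then observes $f_i^t$, and finally exchanges one message with each neighbor. The costs may be chosen adversarially. The horizon, the graph, the sets $\mathcal O_i$ and the following constants are available beforehand.

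**Assumption 1:**

(a) Every $z\in\mathcal O$ satisfies $\|z_j\|\le D$ for all $j$.

(b) At every feasible schedule, each $f_i^t$ has a subgradient whose blocks have norm at most $G$.

(c) For some $\delta\in(0,D]$, each $\mathcal O_i$ contains all vectors whose blocks have norm at most $\delta$. We put $\kappa=D/\delta\ge1$.

**Example 2.1:** In (1)–(2), let $z_i$ consist of $V_i,p_i^g,p_i^l,q_i^l$ and the real flows on the lines oriented out of $i$. Measure these as deviations from a nominal operating point, and omit any that are fixed. For nonzero reactances, (2) determines $Q_{ij}$. Then (1) expresses $p_i^n$ and $q_i^g$ as affine functions of $z_{N_i}$. This eliminates all equations, and the interval limits at microgrid $i$ define $\mathcal O_i$.

Condition (c) holds if the nominal values of $p_i^n$, $q_i^g$ and the retained variables lie strictly inside their intervals. The margin depends only on these slacks, the line parameters and the degrees.

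## III. ONLINE DISTRIBUTED ALGORITHM FOR ENERGY MANAGEMENT

Each microgrid learns a tentative decision in a ball, and a repair procedure converts the tentative decisions into a feasible schedule. We describe the algorithm in units with $D=G=1$, and write $\|z\|_1=\sum_j\|z_j\|$.

### A. Local Repair

Fix a set $S$ of microgrids, to be chosen in Lemma 3.3. The *groups* are the components of $\mathcal G-S$ and the singletons of $S$. Let $C(j)$ be the group containing $j$, and let $\Lambda$ be the largest distance in $\mathcal G$ between two members of one group. Define

$$
\gamma=\frac{2\kappa}{2\kappa+1},\qquad
\Gamma_j=\sum_k\gamma^{d(j,k)},\qquad
m_j=\begin{cases}\kappa\Gamma_j,&j\in N(S),\\ 1,&\text{otherwise.}\end{cases} \tag{4}
$$

Note that $1/\gamma=1+1/(2\kappa)\le 3/2$ and $\gamma\le e^{-1/(3\kappa)}$.

For a group $C$, let $\mathcal O_C$ consist of the vectors $(x_j)_{j\in N(C)}$ with all $\|x_j\|\le1$ and with $x_{N_i}\in\mathcal O_i$ for every $i\in C$. Given a tentative schedule $y$, put

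$$
\Phi_C(y)=\min_{x\in\mathcal O_C}\sum_{j\in N(C)}m_j\|x_j-y_j\|,\qquad
\Phi(y)=\sum_C\Phi_C(y), \tag{5}
$$

and let $x^C$ attain the minimum. The repaired schedule $z=\operatorname{Rep}(y)$ is given by

$$
\begin{aligned}
\tilde x_j&=x_j^{C(j)},& e_j&=\max_{C:\,j\in N(C)}\|x_j^C-\tilde x_j\|,\\
s_j&=3\kappa\max\Big\{\frac1{\kappa T},\ \max_k\gamma^{d(j,k)}e_k\Big\},\qquad& z_j&=\frac{\tilde x_j}{1+s_j}.
\end{aligned} \tag{6}
$$

A disagreement $e_k$ between groups thus pulls nearby microgrids toward the nominal schedule, with a strength that decays with distance.

**Lemma 3.1:** Under Assumption 1, every $y$ satisfies

$$
\operatorname{Rep}(y)\in\mathcal O,\qquad \|\operatorname{Rep}(y)-y\|_1\le4\Phi(y)+3M/T. \tag{7}
$$

The function $\Phi$ is convex and vanishes on $\mathcal O$, and block $j$ of any of its subgradients has norm at most $\Delta m_j$. Starting from its own $y_j$, each microgrid $j$ can obtain $\operatorname{Rep}(y)_{N_j}$ and its block of a common subgradient of $\Phi$ at $y$ within

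$$
\tau=2\Lambda+3+\min\{\operatorname{diam}\mathcal G,\ \lceil3\kappa\ln(2\kappa T)\rceil\} \tag{8}
$$

exchanges.

The proof is given in Appendix A.

### B. Online Scheduling

Each microgrid runs its own copy of the Smoothed Ader algorithm of Zhang, Jiang, Lu and Yang. We need the following special case of their result.

**Lemma 3.2 ([5, Theorem 4]):** There is an absolute constant $c_0$ with the following property. For every horizon $F$, a deterministic online algorithm chooses points $y^b$ in the Euclidean unit ball, with $y^0=y^1=0$, such that

$$
\sum_{b=1}^F\big(\langle h^b,y^b-v^b\rangle+\|y^b-y^{b-1}\|\big)
\le c_0\sqrt{F\Big(1+\sum_{b=2}^F\|v^b-v^{b-1}\|\Big)}
$$

for all sequences $h^b$ and $v^b$ in the unit ball. The vector $h^b$ is revealed after $y^b$ is chosen.

Divide the slots into $F=\lceil T/\tau\rceil$ frames of length $\tau$, padding the last frame with zero costs. Set $\hat z^1=0$. Frame $b$ proceeds as follows.

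1. Dispatch $z^t=\hat z^b$ in every slot of the frame. Microgrid $i$ takes a subgradient of $f_i^t$ at $z^t_{N_i}$ as in Assumption 1(b), and sends each block to its owner. Let $g_j^t$ be the sum of the blocks for $j$, and let $\bar g^b$ be the average of $g^t$ over the frame.
2. In the same $\tau$ exchanges, compute $\hat z^{b+1}=\operatorname{Rep}(y^b)$ and $n^b\in\partial\Phi(y^b)$.
3. Microgrid $j$ obtains $y_j^{b+1}$ by giving its learner the vector

$$
h_j^b=\frac{\bar g_j^b+12\Delta n_j^b}{13\Delta^2m_j}. \tag{9}
$$

For any comparison schedules $u^1,\dots,u^T\in\mathcal O$, define the tracking regret, the movement of the dispatched schedule, and the local path lengths by

$$
R(T;u)=\sum_{t=1}^T\big(f^t(z^t)-f^t(u^t)\big),\qquad
W(T)=\sum_{t=1}^T\|z^{t+1}-z^t\|_1,\qquad
L_j=\sum_{t=2}^T\|u_j^t-u_j^{t-1}\|.
$$

Let $L_{\max}=\max_jL_j$.

The choice of $S$ balances two effects. Large groups lengthen the frames. On the other hand, a cut near $j$ costs the weight $\kappa\Gamma_j$, which can be a power of $M$ even on a binary tree. The next lemma makes both effects small at once.

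Recall that a graph has a $K_{3,\nu}$ minor if it contains $3+\nu$ disjoint connected vertex sets such that each of the first three is adjacent to each of the other $\nu$. Planar graphs have no $K_{3,3}$ minor. In the next two statements and their proofs, $c$ and the constants in $O(\cdot)$ are absolute.

**Lemma 3.3:** The set $S$ can be chosen from $\mathcal G$ and $\kappa$ alone so that the following hold.

(a) If $\mathcal G$ is a tree, then $\Lambda\le12\kappa\ln M$ and $\sum_jm_j\le28\Delta\kappa^3M$.

(b) If $\mathcal G$ has no $K_{3,\nu}$ minor, then $\Lambda=O(\kappa\log^4M)$ and $\sum_jm_j=O(\nu\Delta\kappa^2M\log^4M)$.

The proof is given in Appendix B.

**Theorem 3.4:** Let Assumption 1 hold. For every connected network and every $S$, the algorithm dispatches $z^t\in\mathcal O$ in every slot. Simultaneously for all $u^1,\dots,u^T\in\mathcal O$,

$$
R(T;u)+G\,W(T)\le c\,\Delta^2GD\sqrt{\tau T}\sum_jm_j\sqrt{1+L_j/D}. \tag{10}
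$$

For the networks and the set $S$ of Lemma 3.3, it follows that

$$
R(T;u)+G\,W(T)\le c\,\Psi\,GDM\sqrt{T(1+L_{\max}/D)}, \tag{11}
$$

where

$$
\Psi=\begin{cases}
\Delta^3\kappa^{7/2}\sqrt{\log(2\kappa MT)},&\mathcal G\text{ is a tree},\\[2pt]
\nu\Delta^3\kappa^{5/2}(\log M)^6\sqrt{\log(2\kappa T)},&\mathcal G\text{ has no }K_{3,\nu}\text{ minor}.
\end{cases}
$$

The proof is given in Appendix C.

To compare with [1], write the coupling as $Ar+Bz=0$, where $A=I$ and $r$ stacks the local copies $z_{N_i}$. Our $z$ includes the private variables. The regret bound of [1] divides by the smallest eigenvalue of $A$, so it too concerns the case in which $z$ determines $r$. The constraint violation in [1] is

$$
R_c(T)=\sum_{t=1}^T\big(\|Ar^{t+1}+Bz^{t+1}\|+\|Bz^{t+1}-Bz^t\|\big).
$$

For our algorithm, the first term is zero in every slot, and the second terms sum to at most $\sqrt\Delta\,W(T)$. Take $u^t=z^{*t}$. Feasibility gives $R(T;u)\ge0$, so Theorem 3.4 bounds the tracking regret and $R_c(T)$ separately.

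On any fixed network, $\tau\le3\operatorname{diam}\mathcal G+3$ and $L_j\le L$. Hence (10) improves both bounds of [1] from $O(\sqrt T(1+L))$ to $O(\sqrt{T(1+L)})$, with no logarithm of $T$. Both are now sublinear whenever $L=o(T)$. By (11), on planar networks with fixed $\Delta$ and $\kappa$, the bound per microgrid depends only polylogarithmically on $M$.

## IV. WORST-CASE RESULTS

We test the sharpness of Theorem 3.4 on explicit instances of the general problem (3). Call an algorithm *local* if $z_j^t$ depends on $f_i^{t'}$ only when $t'<t$ and $d(i,j)\le t-t'$. It may know the whole network and use shared randomness. Every algorithm that follows the protocol of Section II is local.

**Proposition 4.1:**

(a) For every graph and every $\bar L\in[0,DT]$, there is a random instance with $\kappa=1$ and blocks in $\mathbb R^T$ on which every online algorithm has expected regret at least $GDM\sqrt{T(1+\bar L/D)/6}$. The comparison schedules are optimal in each slot and have $L_{\max}\le\bar L$.

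(b) Without Assumption 1(c), there is a random instance on a path with $M=2T+1$ and $D=G=1$ on which every always feasible local algorithm has expected regret at least $MT/3$ against a fixed schedule.

(c) For every $\epsilon\in(0,1/6)$ there are $\kappa$ and $c_\epsilon>0$ with the following property. For arbitrarily large $T$, there is a random instance satisfying Assumption 1, with $\Delta=5$, $D=G=2$ and $M=O(T\log T)$, on which every always feasible local algorithm has expected regret at least $c_\epsilon MT^{2/3-\epsilon}$ against a fixed schedule.

The proof is given in Appendix D. Part (a) adapts the epoch argument of [4], and shows that (11) is optimal up to the factor $\Psi$, even among centralized algorithms. Parts (b) and (c) use the delay of information along a path, as in [10]. They serve to show that neither the margin nor the restriction on the graph can simply be removed from (11).

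## V. CONCLUSION

Given a nominal schedule with a fixed margin, a planar network of bounded degree can be scheduled feasibly in every slot, at the optimal tracking rate up to logarithmic factors. The result is theoretical, and no simulations are reported. The powers of $\kappa$, $\Delta$ and $\log M$ have not been optimized. Unlike ADMM, the method shares constraint sets within each group and may send long messages over some lines. We leave open whether (11) holds under a bandwidth limit, and whether $L_{\max}$ can be replaced by the average of the $L_j$.

## APPENDIX A
## PROOF OF LEMMA 3.1

*Feasibility.* Fix $i$, let $C=C(i)$, and take $j\in N_i$. By (6), $\gamma s_i\le s_j\le s_i/\gamma$ and $s_i\ge3\kappa\gamma e_j\ge2\kappa e_j$. Thus $|s_i-s_j|$ and $e_j$ are both at most $s_i/(2\kappa)$. The vector

$$
(1+s_i)z_j-x_j^C=(\tilde x_j-x_j^C)+\frac{s_i-s_j}{1+s_j}\,\tilde x_j
$$

therefore equals $s_i\beta_j$ for some $\beta_j$ with $\|\beta_j\|\le1/\kappa=\delta$. Consequently,

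$$
z_{N_i}=\frac1{1+s_i}\,x^C_{N_i}+\frac{s_i}{1+s_i}\,(\beta_j)_{j\in N_i}
$$

is a convex combination of two points of $\mathcal O_i$.

*Distance.* If $j\notin N(S)$, then $N_j$ lies in one component of $\mathcal G-S$. Only that group has $j\in N(C)$, so $e_j=0$. For every $j$, the triangle inequality gives

$$
e_j\le\sum_{C:\,j\in N(C)}\|x_j^C-y_j\|.
$$

Hence $\kappa\sum_k\Gamma_ke_k=\sum_km_ke_k\le\Phi(y)$. Bounding the maxima in (6) by sums, we obtain

$$
\|z-\tilde x\|_1\le\sum_js_j\le\frac{3M}T+3\kappa\sum_k\Gamma_ke_k\le\frac{3M}T+3\Phi(y).
$$

Since $m_j\ge1$, we also have $\|\tilde x-y\|_1\le\Phi(y)$. This proves (7).

*Subgradients.* The function $\Phi_C$ is the distance to a nonempty compact convex set in a weighted norm. It is convex, vanishes on $\mathcal O$, and is $m_j$-Lipschitz in block $j$. At most $\Delta$ groups involve block $j$, because each such group meets $N_j$.

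*Communication.* One member of each group collects $y_{N(C)}$ in $\Lambda+1$ exchanges. It returns the blocks of $x^C$ and of a subgradient of $\Phi_C$ in another $\Lambda+1$ exchanges. Starting from $s_j=\max\{3/T,3\kappa e_j\}$, the microgrids then repeat

$$
s_j\leftarrow\max\Big\{s_j,\ \gamma\max_{k\in N_j}s_k\Big\}.
$$

Since $e_k\le2$, terms with $d(j,k)\ge3\kappa\ln(2\kappa T)$ do not affect (6). The minimum in (8) is therefore a sufficient number of repetitions. A final exchange passes $z_j$ to the neighbors. ∎

## APPENDIX B
## PROOF OF LEMMA 3.3

### A. Trees

Root the tree. Let $\Gamma_j^\downarrow$ be the part of the sum $\Gamma_j$ contributed by $j$ and its descendants. Summing over the ancestors of each vertex gives

$$
\sum_j\Gamma_j^\downarrow\le\frac M{1-\gamma}\le3\kappa M.
$$

Put $\alpha=1-\sqrt\gamma\ge1/(6\kappa)$ and $S=\{j:\Gamma_j^\downarrow\ge\alpha\Gamma_j\}$. Then $S$ contains the root, and $\sum_{j\in S}\Gamma_j\le18\kappa^2M$. The values of $\Gamma$ at adjacent vertices differ by a factor of at most $3/2$, so $\sum_jm_j\le M+27\Delta\kappa^3M$.

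If $j\notin S$ has parent $i$, then

$$
\Gamma_j\le\gamma\Gamma_i+\Gamma_j^\downarrow<\gamma\Gamma_i+\alpha\Gamma_j,
$$

and hence $\Gamma_j<\sqrt\gamma\,\Gamma_i$. All values of $\Gamma$ lie in $[1,M]$. A downward path avoiding $S$ therefore has at most $6\kappa\ln M$ edges, which gives $\Lambda\le12\kappa\ln M$.

### B. Graphs with No $K_{3,\nu}$ Minor

All distances and balls below are taken in $\mathcal G$.

**Lemma B.1:** Let $\mathcal G$ be connected, with $M\ge2$ vertices and no $K_{3,\nu}$ minor. For every integer $\rho\ge1$ there is a vertex set $S$ such that

- every ball of radius $\rho$ contains $O(\nu\rho\log^3M)$ vertices of $S$, and
- any two vertices in one component of $\mathcal G-S$ are at distance $O(\rho\log^3M)$.

*Proof.* Put $J=\lfloor\log_2M\rfloor+1$ and $\ell=4J\rho+2$.

For vertex sets $A,B$ with $d(A,B)\ge2$, a *link* is a path outside $A\cup B$ from a neighbor of $A$ to a neighbor of $B$. It may be a single vertex. An *$(A,B)$-cut* is a vertex set outside $A\cup B$ that meets every link, or equivalently every path from $A$ to $B$.

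**Step 1: Few disjoint links meet one ball.** Suppose that $A$ is connected, that $B$ has at most two components, and that a ball $X$ of radius $\rho$ avoids $A\cup B$. We claim that in any family of disjoint links, at most $6\nu\rho$ meet $X$.

Consider $n$ such links that meet $X$ and end next to the same component $B^*$ of $B$. Discard the link through the center $x$ of $X$, if there is one. For each remaining link $Q$, take a shortest path from $x$ to $Q$ and delete its last vertex. The resulting path $\pi_Q$ contains $x$, lies in $X$, avoids $Q$, and has at most $\rho$ vertices.

Say that $Q$ and $Q'$ conflict if $\pi_Q$ meets $Q'$ or $\pi_{Q'}$ meets $Q$. Any $k$ links have at most $\rho k$ conflicting pairs among them. Every subgraph of the conflict graph thus has a vertex of degree at most $2\rho$, so the conflict graph is $(2\rho+1)$-colorable.

If $n-1>(\nu-1)(2\rho+1)$, some $\nu$ links are free of conflicts. Each of them is adjacent to $A$, to $B^*$, and to the union of their paths $\pi_Q$. These $3+\nu$ sets are disjoint and connected, which gives a $K_{3,\nu}$ minor. Therefore $n\le\nu(2\rho+1)\le3\nu\rho$. Summing over the components of $B$ proves the claim.

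**Step 2: One locally sparse cut.** Suppose that $A$ is connected, that $B$ has one or two components, and that $d(A,B)\ge\ell$. We construct an $(A,B)$-cut with at most $6\nu\rho J$ vertices in each ball of radius $\rho$.

For $0\le k\le J$, let $A_k$ and $B_k$ consist of the vertices within distance $2\rho(J-k)$ of $A$ and of $B$, respectively. Then $A_k$ is connected, $B_k$ has at most two components, and $d(A_k,B_k)\ge2$. We maintain sets $Y_k$ and $Z_k$ such that

- $Y_k\cup Z_k$ is an $(A_k,B_k)$-cut,
- $|Y_k|\le M/2^k$, and
- $Z_k$ has at most $6\nu\rho k$ vertices in each ball of radius $\rho$.

Initially $Z_0=\emptyset$, and $Y_0$ is the complement of $A_0\cup B_0$. Given $Y_k$ and $Z_k$ with $k<J$, take a largest family of disjoint links for $(A_{k+1},B_{k+1})$ that avoid $Z_k$. Let $n$ be its size.

If $n\le|Y_k|/2$, Menger's theorem gives a set $Y_{k+1}$ of size $n$ that completes $Z_{k+1}=Z_k$ to an $(A_{k+1},B_{k+1})$-cut.

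Suppose instead that $n>|Y_k|/2$. Since $A_{k+1}\subseteq A_k$ and $B_{k+1}\subseteq B_k$, the set $Y_k\cup Z_k$ is also an $(A_{k+1},B_{k+1})$-cut. Each of the $n$ links therefore contains a vertex of $Y_k$. Move one such vertex per link from $Y_k$ to $Z_k$, obtaining $Y_{k+1}$ and $Z_{k+1}$. The union is unchanged, and $|Y_{k+1}|<|Y_k|/2$.

The moved vertices lie outside $A_k\cup B_k$. A ball of radius $\rho$ that contains one of them therefore avoids $A_{k+1}\cup B_{k+1}$. By Step 1, it contains at most $6\nu\rho$ moved vertices.

The three properties persist in both cases. Since $M/2^J<1$, the set $Y_J$ is empty, and $Z_J$ is the required cut.

**Step 3: A cover by separated clusters.** We cover all vertices by $J+2$ families of connected clusters of diameter $O(\ell\log M)$, such that clusters of one family are at distance at least $3\ell$.

To form one family, follow [17] and draw independent exponential variables $\theta_u$ of mean $6\ell$, one for each vertex $u$. Call $\theta_u-d(u,v)$ the score of $u$ at $v$. Let $A_u$ be the set of vertices at which the score of $u$ exceeds every other score by at least $3\ell$. The nonempty sets $A_u$ are the clusters.

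A step toward $u$ along a shortest path raises the score of $u$ by one and every other score by at most one. Thus $A_u$ is connected. The top score at $v$ is at least $\theta_v\ge0$, so $A_u$ lies within distance $\theta_u$ of $u$. A difference of two scores changes by at most two along an edge, so distinct clusters are at distance at least $3\ell$.

For every real $a$, we have $\Pr(\theta_u\ge a+3\ell)\ge e^{-1/2}\Pr(\theta_u\ge a)$. Conditioning on the other variables gives

$$
\Pr(v\in A_u)\ge e^{-1/2}\Pr(u\text{ has the top score at }v).
$$

Summing over $u$ shows that $v$ is covered with probability at least $e^{-1/2}>1/2$.

Now draw $J+2$ independent families. The probability that some vertex is uncovered is at most $1/4$. The probability that some $\theta_u$ exceeds $6\ell\ln(4M(J+2))$ is also at most $1/4$. The required cover therefore exists.

**Step 4: Definition of $S$ and the diameter bound.** Fix a vertex $o$. For each cluster $A$, let $U_A=\{v:d(v,A)<\ell\}$. Within one family, these sets are connected and are at distance more than $2\rho$ from one another.

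Let $B_A$ be the union of the following components of $\mathcal G-U_A$, whenever they exist: the one containing $o$, and a largest one not containing $o$. Let $Z_A$ be the $(A,B_A)$-cut from Step 2, or the empty set if $B_A=\emptyset$. Define $S$ as the union of all the sets $Z_A$.

Take distinct clusters $A,A'$ of one family. Follow a path from $o$ until it first meets $U_A\cup U_{A'}$, say in $U_{A'}$. Then $A'$ lies in the component of $\mathcal G-U_A$ that contains $o$. Hence $A'\subseteq B_A$, and $Z_A$ meets every path from $A$ to $A'$.

A component of $\mathcal G-S$ therefore meets at most one cluster of each family. It is connected and is covered by at most $J+2$ sets of diameter $O(\ell\log M)$. Its diameter in $\mathcal G$ is thus $O(J\ell\log M)=O(\rho\log^3M)$.

**Step 5: The cuts rarely overlap.** Fix a family and a ball $X$ of radius $\rho$. The ball meets at most one of the sets $U_A$. Call $A$ *remote* if $X$ meets $Z_A$ but not $U_A$.

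For remote $A$, let $H_A$ be the component of $\mathcal G-U_A$ that contains $X$. It is not part of $B_A$, because $Z_A$ avoids $B_A$. Thus $o\notin H_A$, and there is another component $H_A^+$ with $o\notin H_A^+$ and $|H_A^+|\ge|H_A|$.

Let $A,A'$ be distinct remote clusters. Follow a path from the center of $X$ until it first meets $U_A\cup U_{A'}$, say in $U_A$. Then $U_A\subseteq H_{A'}$. Every component of $\mathcal G-U_A$ is adjacent to $U_A$, and exactly one of them meets $U_{A'}$. All the others therefore lie in $H_{A'}$.

Since $o\notin H_{A'}$, the exceptional component contains $o$. It follows that $H_A\cup H_A^+\subseteq H_{A'}$, and so $|H_{A'}|\ge2|H_A|$.

The numbers $|H_A|$ for remote clusters lie in $[1,M]$ and differ pairwise by a factor of at least two. Hence there are at most $J$ remote clusters, and $X$ meets at most $J+1$ cuts of the family. Summing over the families,

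$$
|S\cap X|\le(J+2)(J+1)\cdot6\nu\rho J. \qquad∎
$$

To deduce Lemma 3.3(b), apply Lemma B.1 with $\rho=\lceil3\kappa\ln M\rceil+1$. The bound on $\Lambda$ is immediate. Write $X(j,\rho)$ for the ball of radius $\rho$ about $j$. Since $M\gamma^{\rho-1}\le1$, we have $\Gamma_j\le2|X(j,\rho-1)|$. Therefore

$$
\sum_{j\in N(S)}\Gamma_j\le2\Delta\sum_{i\in S}|X(i,\rho)|
=2\Delta\sum_k|S\cap X(k,\rho)|=O(\nu\Delta\kappa M\log^4M).
$$

The bound on $\sum_jm_j$ now follows from (4). ∎

## APPENDIX C
## PROOF OF THEOREM 3.4

Work in units with $D=G=1$. Feasibility follows from Lemma 3.1 and $0\in\mathcal O$. The vector $g^t$ is a subgradient of $f^t$ at $z^t$, and $\|g_j^t\|\le\Delta$. Together with $\|n_j^b\|\le\Delta m_j$, this gives $\|h_j^b\|\le1$ in (9).

If $T<\tau$, the schedule remains zero. Then $W(T)=0$ and $R(T;u)\le\Delta MT\le\Delta M\sqrt{\tau T}$, which proves (10). Assume from now on that $T\ge\tau$, so that $\tau F\le2T$.

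Let $v^b$ be the comparison schedule in the first slot of frame $b$, and let $b(t)$ be the frame containing $t$. Put

$$
\psi_b=\|\hat z^{b+1}-y^b\|_1,\qquad \sigma_b=\|y^b-y^{b-1}\|_1,
$$

so that $\psi_0=0$. Convexity and the bound $\|\hat z^b-y^b\|_1\le\psi_{b-1}+\sigma_b$ give

$$
R(T;u)\le\tau\sum_{b=1}^F\big(\langle\bar g^b,y^b-v^b\rangle+\Delta\psi_{b-1}+\Delta\sigma_b\big)+E,
$$

where

$$
E=\Delta\sum_j\sum_{t=1}^T\|u_j^t-v_j^{b(t)}\|
\le\Delta\sum_j\min\{\tau L_j,2T\}\le\Delta\sum_j\sqrt{2\tau TL_j}.
$$

The triangle inequality also gives $W(T)\le\sum_{b=1}^F(\psi_b+\sigma_b+\psi_{b-1})$. Adding the two bounds,

$$
R(T;u)+W(T)\le\tau\sum_{b=1}^F\big(\langle\bar g^b,y^b-v^b\rangle+3\Delta\psi_b+2\Delta\sigma_b\big)+E. \tag{12}
$$

Since $\Phi(v^b)=0$, Lemma 3.1 yields

$$
\psi_b\le4\Phi(y^b)+3M/T\le4\langle n^b,y^b-v^b\rangle+3M/T.
$$

Substitute this in (12), and use (9) and $2\Delta\le13\Delta^2m_j$. The right side of (12) is then at most

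$$
13\Delta^2\tau\sum_jm_j\sum_{b=1}^F\big(\langle h_j^b,y_j^b-v_j^b\rangle+\|y_j^b-y_j^{b-1}\|\big)+18\Delta M+E.
$$

The sequence $v_j^b$ has path length at most $L_j$. By Lemma 3.2, the inner sum is at most $c_0\sqrt{F(1+L_j)}$. Since $\tau\sqrt F\le\sqrt{2\tau T}$ and $m_j\ge1$, we obtain (10).

Finally, Lemma 3.3 and (8) give $\tau=O(\kappa\log(2\kappa MT))$ on trees, and $\tau=O(\kappa\log^4M+\kappa\log(2\kappa T))$ on graphs with no $K_{3,\nu}$ minor. Inserting these and the bounds on $\sum_jm_j$ in (10) proves (11). ∎

## APPENDIX D
## PROOF OF PROPOSITION 4.1

All signs $\xi$ below are independent and uniform on $\{-1,1\}$.

**Part (a).** Impose only the constraints $\|z_i\|\le D$. Split the horizon into $k=1+\lfloor\bar L/(2D)\rfloor$ epochs, each of length at least $T/(2k)$. In an epoch of length $n$, let

$$
f_i^t=G\,\big|z_i(t)-\xi_tD/\sqrt n\big|,
$$

where $z_i(t)$ is coordinate $t$ of $z_i$. In this epoch, any online algorithm pays at least $GD\sqrt n$ per microgrid in expectation.

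The block with coordinates $\xi_tD/\sqrt n$ for $t$ in the epoch, and zero elsewhere, is feasible and pays nothing. These blocks have path length at most $2D(k-1)\le\bar L$. The expected regret is at least $GDM\sqrt{kT/2}$, and $k\ge(1+\bar L/D)/3$.

**Part (b).** Take scalars $z_i\in[-1,1]$ with the constraints $z_i=z_{i+1}$. In every slot, the first $T$ microgrids pay $\xi z_i$ for a single sign $\xi$, and the others pay nothing. The decisions of the last microgrid are independent of $\xi$. By feasibility, so are all decisions, and the expected cost is zero. The fixed schedule $z_i=-\xi$ has total cost $-T^2\le-MT/3$.

**Part (c).** Let $h\ge2$ be even, and put

$$
n=2^h,\qquad a=\sqrt n,\qquad T=na,\qquad \theta=2^{-\epsilon/2},\qquad \mu=\theta^{2h}=T^{-2\epsilon/3}.
$$

*Network.* The vertices are the triples $(k,l,x)$ with $1\le k\le2a$, $0\le l\le h$ and $x\in\{0,1\}^h$. For $l\ge1$, join $(k,l,x)$ to the two vertices $(k,l-1,x')$ for which $x'$ agrees with $x$ outside bit $l$. For $k<2a$, join $(k,0,x)$ to $(k+1,0,x)$. Each layer $k$ is a butterfly graph of diameter at most $2h$. We have $\Delta=5$ and $M=2an(h+1)$.

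Let $U_l$ be the orthogonal map of $\mathbb R^n$ that applies the normalized $2\times2$ Hadamard matrix to bit $l$. The product $U=U_h\cdots U_1$ has entries $\pm1/a$.

*Constraints.* Each vertex controls a pair $(y,e)\in[-1,1]\times[0,1]$. We require $e_v\ge\theta e_{v'}$ for all adjacent $v,v'$ in the same layer, and

$$
|y_{k,l}(x)-(U_ly_{k,l-1})(x)|\le e_{k,l}(x)\quad(l\ge1),
$$

$$
|y_{k,0}(x)-y_{k+1,0}(x)|\le e_{k,0}(x)\quad(k<2a).
$$

With the origin moved to $(y,e)=(0,1/2)$, Assumption 1(c) holds for $\delta=(1-\theta)/8$.

*Costs.* Every vertex pays its value of $e$. Divide time into $n$ phases of $a$ slots, indexed by $x_0\in\{0,1\}^h$. During phase $x_0$, each vertex $(k,h,x)$ with $k\le a$ also pays

$$
\mu\,\xi(x_0)\,a\,U(x,x_0)\,y_{k,h}(x).
$$

All gradients have norm at most $2$.

*Cost of the algorithm.* Consider a feasible schedule in phase $x_0$. Let $E_k$ be the largest value of $e$ in layer $k$, and let $E=\sum_kE_k$. Every $e$ in layer $k$ is at least $\mu E_k$, so the payments for $e$ total at least $\mu n(h+1)E$.

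By orthogonality, $\|U^{\mathsf T}y_{k,h}-y_{k,0}\|\le haE_k$. We also have $|y_{k,0}(x_0)-y_{2a,0}(x_0)|\le E$. The remaining payments therefore satisfy

$$
\mu a\,\xi(x_0)\sum_{k\le a}(U^{\mathsf T}y_{k,h})(x_0)\ge\mu n\,\xi(x_0)\,y_{2a,0}(x_0)-\mu n(h+1)E.
$$

The total cost of the slot is thus at least $\mu n\,\xi(x_0)y_{2a,0}(x_0)$. Layer $2a$ is at distance at least $a$ from every vertex whose cost involves $\xi(x_0)$. Its decisions during the phase are therefore independent of that sign, and the expected cost of the algorithm is nonnegative.

*Comparison schedule.* By Hoeffding's inequality and a union bound, all entries of the vectors $U_l\cdots U_1\xi$, $0\le l\le h$, are at most $2\sqrt h$ in absolute value with probability at least $1-2hne^{-2h}\ge1/2$. On this event, the fixed schedule

$$
e=0,\qquad y_{k,l}=-\frac{U_l\cdots U_1\xi}{2\sqrt h}
$$

is feasible and costs $-\mu n/(2\sqrt h)$ per slot. Otherwise take $y=e=0$, which costs nothing. The expected regret is at least

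$$
\frac{\mu nT}{4\sqrt h}=\frac{M\,T^{2/3-2\epsilon/3}}{8\sqrt h\,(h+1)}\ge c_\epsilon MT^{2/3-\epsilon}. \qquad∎
$$
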